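# On the curvature of the homogeneous self-dual model and the number of simplex pivots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the pivots of a parametric simplex method are counted exactly by a curvature integral of interior-point geometry. The analytic centers of a pencil of linear programs with $n$ variables, taken up to scale, form a surface. It embeds isometrically in anti-de Sitter space, and the optimal solutions form its boundary at infinity. If the parametric method passes from one problem to another in $N$ nondegenerate pivots, then the strip between their central paths has total curvature $-4N\arcsin(1/\sqrt n)$, boundary terms included. We also give the exact formula for degenerate pencils. For fixed data and duality gap tending to zero, we find the asymptotic length of a shortest route in the strip between the two central paths. Under smoothness and strict monotonicity assumptions, we obtain an asymptotic curvature formula for conic programming.

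## 1. Introduction

Mizuno and Todd [13] compared the homogeneous self-dual model of Ye, Todd, and Mizuno [22] with that of Nesterov, Todd, and Ye [17], and found that a projective map carries one central path to the other. Both models connect the given linear program (LP) to an auxiliary one with a known interior point. Dantzig's self-dual parametric simplex method [5] uses a family of problems of the same kind, but it moves through optimal bases.

Here we prove an exact relation between these interior and combinatorial objects. Removing the scale factor that distinguishes the two models leaves a surface of centers with a natural Riemannian metric. Let $S$ be the strip on this surface between the central paths of two problems. Let $K$ be the Gaussian curvature and $k_g$ the geodesic curvature of the two paths. If the parametric simplex method joins the problems in $N$ nondegenerate pivots, then

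$$\int_S K\,dA+\int_{\partial S}k_g=-4N\arcsin\frac1{\sqrt n}.$$

Thus every pivot contributes the same amount, whatever the data. This covers both Dantzig's method and the shadow vertex method. Theorem 1 gives the formula without nondegeneracy, and also for the whole surface.

The same quantity governs reoptimization by short steps. For fixed data and $\mu\to0$, Theorem 2 shows that the distance in $S$ between the $\mu$-centers of the two problems has order $\min\{N,\sqrt n\}\ln(1/\mu)$ when $N\ge1$, and gives the exact constant. Starting afresh becomes asymptotically optimal at about $\pi\sqrt n/4$ pivots. We do not obtain a new worst-case bound for either class of algorithms.

Curvature integrals along a single central path were related to interior-point iteration counts by Sonnevend, Stoer, and Zhao [19], Monteiro and Tsuchiya [15], and Kakihara, Ohara, and Tsuchiya [9]. Dedieu, Malajovich, and Shub [6] bounded the average Euclidean curvature of the path. Deza, Terlaky, and Zinchenko [7] proposed this curvature as an analogue of the diameter of a polytope, and their conjectured bound was disproved by Allamigeon et al. [1]. More recently, interior-point iterations have been bounded by a polynomial times a number of shadow vertex pivots [2], and circuit diameters have been bounded by straight line complexity [4]. The comparisons with pivoting in these works are analogies or inequalities. We know of no earlier identity.

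Several ingredients are borrowed. The surface of centers was introduced by Mizuno, Todd, and Ye [14], and Megiddo [10] related interior paths to the self-dual simplex method. Our metric is, up to a constant factor, a restriction of the one studied by Nesterov and Todd [16]. The graph argument in Proposition 1 is standard in anti-de Sitter geometry [11], where maximal surfaces bounded by null polygons were studied by Tamburelli [20]. Reading total curvature at infinity is a classical idea [18], and Mikhalkin [12] exploited the algebraic nature of the Gauss map in logarithmic coordinates.

## 2. The surface of centers

Let $A$ be an $m\times n$ matrix of rank $m$. Given data $(b,c)$ and $(b^0,c^0)$, let $LP(\tau,\theta)$ be the standard-form primal-dual pair with constraints $x\ge0$, $s\ge0$ and

$$Ax=\tau b-\theta b^0,\qquad A^Ty+s=\tau c-\theta c^0. \tag{1}$$

We assume throughout that (1) has a solution with $x,s>0$, and that its only solution with $x=s=0$ is zero. The second assumption says that the family does not consist of multiples of one problem.

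We identify a solution of (1) with $z=(x,s)$. The solutions form a subspace $W\subset\mathbf R^{2n}$ of dimension $n+2$. For any constant $g^0$, put

$$\kappa:=b^Ty-c^Tx-g^0\theta,\qquad \nu:=(b^0)^Ty-(c^0)^Tx-g^0\tau .$$

Then (1) gives

$$x^Ts=\theta\nu-\tau\kappa . \tag{2}$$

The form $\langle z,z'\rangle:=x^Ts'+s^Tx'$ is nondegenerate on $\mathbf R^{2n}$, so it has rank at least four on $W$. Hence $\Pi(z):=(\tau,\theta,\kappa,\nu)$ maps $W$ onto $\mathbf R^4$, its kernel is the orthogonal complement of $W$, and the form descends to $\mathbf R^4$ with signature $(2,2)$.

Let $C:=\{z\in W:z\ge0\}$. Pairing with a fixed positive point of $W$ shows that

$$\|z\|\asymp\|\Pi(z)\|\quad\text{on }C. \tag{3}$$

Constants implied by $\asymp$ and $O(\cdot)$ may depend on the data.

A subspace is *null* if the form vanishes on it. An example of dimension $n$ is $V:=\{z\in W:\tau=\theta=0\}$. Every null subspace of dimension $n$ contains a *strictly complementary* point, that is, one with $z\ge0$, $x^Ts=0$ and $x+s>0$. Indeed, by Tucker's theorem [21], a subspace and its Euclidean complement contain nonnegative vectors whose sum is positive. Here the complement is obtained by exchanging $x$ and $s$.

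We multiply vectors componentwise and write $e$ for the vector of ones. Define

$$\Sigma:=\{z\in W:\ x>0,\ xs=e\},\qquad u:=\ln x=-\ln s,$$

and give $\Sigma$ the metric $\|du\|^2$. Dividing by $\sqrt\mu$ takes the $\mu$-center of any $LP(\tau,\theta)$ to a point of $\Sigma$.

When $b^0,c^0,g^0$ are the residuals of a starting point, the two models in [13] are the slices $\nu=\text{const}$ and $\theta=1$ of $\{z\in C:\tau,\kappa\ge0\}$. Both of their central paths become the curve $\tau\kappa=1$, $\tau>0$ on $\Sigma$.

Put $p:=(\theta+\nu,\tau-\kappa)/2$ and $w:=(\theta-\nu,\tau+\kappa)/2$, so that $x^Ts=\|p\|^2-\|w\|^2$.

**Proposition 1.** *The set $\Sigma$ is a smooth surface, $w:\Sigma\to\mathbf R^2$ is a diffeomorphism, and*

$$\|du\|^2=d\tau\,d\kappa-d\theta\,d\nu . \tag{4}$$

*Thus $\Pi$ embeds $\Sigma$ isometrically in the anti-de Sitter space $\{\theta\nu-\tau\kappa=n\}$.*

Proof: Fix $z\in\Sigma$ and write each $z'\in W$ as

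$$z'=(x(a+\xi),\,s(a-\xi)). \tag{5}$$

On $V$ we have $\|a\|=\|\xi\|$, so $z'\mapsto a$ maps $V$ bijectively to $\mathbf R^n$. The derivative of $xs$ in the direction $z'$ is $2a$. Hence $\Sigma$ is a smooth surface, and its tangent vectors in the coordinates $u$ are the vectors $\xi$ that occur in (5) with $a=0$. Equation (4) follows from (2) and $dx^Tds=-\|du\|^2$.

For distinct $z,z'\in\Sigma$ we have $(x-x')^T(s-s')<0$, so $\|p-p'\|<\|w-w'\|$ and $w$ is injective. It is a local diffeomorphism because $\|dw\|^2=\|du\|^2+\|dp\|^2$. It is proper by (3) and $\|p\|^2=n+\|w\|^2$. Hence it is onto. $\square$

Now take two nonproportional members of the family, each with strictly feasible primal and dual. Let $z^\infty\in V$ be strictly complementary. The function $\langle z,z^\infty\rangle$ depends only on $(\tau,\theta)$ and is positive when $z>0$. We scale the two problems and change the coordinates $(\tau,\theta)$ linearly, changing $(\kappa,\nu)$ so as to keep (2). We may then assume that

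$$\theta=\langle z,z^\infty\rangle \tag{6}$$

and that the problems are $LP_0$ and $LP_1$, where $LP_t:=LP(t,1)$.

Let $z(t,\mu)$ be the $\mu$-center of $LP_t$, and let $\hat\kappa(t,\mu)$ be its $\kappa$-coordinate. The *strip* between the two central paths is

$$S:=\{z(t,\mu)/\sqrt\mu:\ 0\le t\le1,\ \mu>0\}.$$

On $S$ we have $\theta=\mu^{-1/2}$, $\tau=t\theta$, $\kappa=\hat\kappa\theta$ and $\nu=n/\theta+t\hat\kappa\theta$. By (4), $d\tau$ and $d\theta$ are independent on $\Sigma$, so $(t,\mu)$ are smooth coordinates. Substitution in (4) gives

$$\|du\|^2=\frac n4\Big(\frac{d\mu}\mu\Big)^2+\frac{dt\,d\hat\kappa}{\mu}. \tag{7}$$

In particular, $\hat\kappa$ is strictly increasing in $t$.

## 3. The polygon of optimal solutions

The set $Z:=\{z\in C:x^Ts=0\}$ consists of the optimal pairs of all the problems $LP(\tau,\theta)$. Let $\Gamma$ be the set of rays in $\Pi(Z)$.

For nonzero $v\in\Pi(Z)$, the *fiber* $\{z\in C:\Pi(z)=v\}$ is a convex subset of $Z$. Let $\sigma^v\in\{0,\pm1\}^n$ be the sign of $x-s$ in its relative interior, and let $d_v$ be the number of zeros of $\sigma^v$. We call the ray through $v$ a *corner* if $d_v>0$, and we define its *angle* by

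$$\alpha_v:=2\arcsin\sqrt{d_v/n}.$$

We say that a family of arcs of $\Sigma$ *tends to* an arc of $\Gamma$ if, under suitable parametrizations, the rays through their $\Pi$-images converge to it uniformly.

**Proposition 2.** *The set $\Gamma$ is a closed polygon whose vertices are the corners, and the circles $\|w\|=\rho$ on $\Sigma$ tend to $\Gamma$ as $\rho\to\infty$. Each open side has a constant sign vector in $\{\pm1\}^n$. The two sides at a corner $v$ span the two null planes through $v$, and their sign vectors agree with $\sigma^v$ on its support.*

Proof: Normalize the rays of $\Gamma$ by $\|w\|=\|p\|=1$. Any two of them satisfy $p^Tp'\ge w^Tw'$, so $w$ is injective on $\Gamma$. For $z\in\Sigma$ with $\|w\|=\rho\to\infty$, the points $z/\rho$ are bounded and their limit points lie in $Z$. By Proposition 1 and compactness, $w$ maps $\Gamma$ homeomorphically onto the unit circle, and the convergence is uniform.

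Let $\sigma$ be the sign vector of a strictly complementary $z\in W$. Let $V_\sigma\subset\mathbf R^{2n}$ be the coordinate subspace given by the support of $z$, and let $Z_\sigma:=C\cap V_\sigma$. Then

$$z'\in C,\quad \langle z,z'\rangle=0\quad\Longrightarrow\quad z'\in Z_\sigma. \tag{8}$$

The space $W\cap V_\sigma$ is the orthogonal complement of $\ker\Pi+V_\sigma$, so its dimension is $2+\dim(\ker\Pi\cap V_\sigma)$. Hence $\Pi(Z_\sigma)$ is a pointed two-dimensional cone in a null plane. We call it a side.

By (8), the fiber of each point of this side lies in $Z_\sigma$. The strictly complementary points of $Z_\sigma$ form its relative interior, and they map onto the relative interior of the side. So the corners on the side are exactly its two extreme rays.

Finally, each nonzero $v\in\Pi(Z)$ lies in exactly two null planes of $\mathbf R^4$. The preimage of either plane is null of dimension $n$, and so contains a strictly complementary $z$. By (8), $v$ lies on the side of $z$. If $v$ is a corner, then $v$ and $\Pi(z)$ are independent, so this side spans the chosen plane. By (8) again, a plane contains at most one side. $\square$

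A *nondegenerate run* of the parametric simplex method with $N$ pivots consists of numbers $0=t_0<\dots<t_{N+1}=1$ and bases $B_0,\dots,B_N$, consecutive ones differing by one exchange. For $t\in[t_j,t_{j+1}]$, the basic variables and nonbasic reduced costs of $B_j$ in $LP_t$ must be positive, except that exactly one of these $n$ numbers vanishes at each endpoint other than $0$ and $1$. Such a run makes $LP_0$ and $LP_1$ strictly feasible. Scaling either problem only reparametrizes the run.

**Proposition 3.** *The optimal pairs of $LP_t$, $0\le t\le1$, give an arc $\Gamma_S$ of $\Gamma$. As $\rho\to\infty$, the curves $\theta=\rho$ in $S$ tend to a subarc that starts and ends in open sides and contains every corner interior to $\Gamma_S$. For a nondegenerate run with $N$ pivots, there are $2N$ such corners, each with $d_v=1$.*

Proof: For optimal pairs of $LP_t$ and $LP_{t'}$, (2) gives

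$$0\le\langle z,z'\rangle=(t-t')(\kappa-\kappa').$$

So $t+\kappa$ is injective on $\Gamma_S$, and $t$ is a nondecreasing function of it.

The centers with $\mu\le1$ are bounded, by strict feasibility, and their limit points as $\mu\to0$ are optimal. Parametrize the curves $\theta=\rho$ by the increasing function $t+\hat\kappa$. By compactness, they tend to the part of $\Gamma_S$ between the limits of the two central paths. These limits are strictly complementary [10]. The rest of $\Gamma_S$ lies in the images of the optimal sets of $LP_0$ and $LP_1$. Each image is a point or a segment with no interior corner.

In a nondegenerate run, the optimal pair is unique and strictly complementary except at $t_1,\dots,t_N$. Suppose the basic variable $x_i$ of $B_{j-1}$ vanishes at $t_j$; the other case is symmetric. The optimal set is then a segment joining the basic solutions of $B_{j-1}$ and $B_j$, along which $s_i$ increases from zero. Its interior is strictly complementary, and each endpoint has exactly one index $l$ with $x_l=s_l=0$.

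By (8), $s_i$ vanishes on the fiber of the first endpoint. So $\Pi$ is not constant on the segment, and is therefore injective on it. This gives two corners with $d_v=1$. $\square$

## 4. The surface near a corner

For nonzero $\sigma\in\{0,\pm1\}^n$, define the *separation* of $\sigma$ at $z\in\Sigma$ by

$$\Delta:=\min_{\sigma_i\ne0}\sigma_iu_i-H,\qquad H:=\max_{\sigma_i=0}|u_i|,$$

where $H:=0$ if $\sigma$ has no zeros. A well separated sign vector is almost tangent to $\Sigma$.

**Lemma 1.** *If $\Delta\ge0$, then $\sigma$ is within $O(e^{-\Delta})$ of the tangent plane of $\Sigma$ at $z$. If $z$ lies on the central path of $LP_0$ or $LP_1$, the same holds for the tangent line of that path.*

Proof: Call $x_i$ large and $s_i$ small if $\sigma_i=1$, and conversely if $\sigma_i=-1$. Call both intermediate if $\sigma_i=0$.

For any set $J$ of coordinates, linear algebra gives a point of $W$ that vanishes on $J$ and lies within $O(\|z_J\|)$ of $z$. So one point of $W$ vanishes off the large coordinates and is within $O(e^H)$ of $z$. Another vanishes on the small coordinates and is within $O(e^{-\Delta-H})$ of $z$.

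Let $z'$ be their sum. The ratio $z'/z$ is $2+O(e^{-\Delta})$ on the large coordinates, $1+O(e^{-\Delta})$ on the intermediate ones, and $0$ on the small ones. Thus in (5), $a=e+O(e^{-\Delta})$ and $\xi=\sigma+O(e^{-\Delta})$.

Subtract from $z'$ both $z$ and the element of $V$ whose $a$-component is $a-e$. This makes $a$ zero and changes $\xi$ by $O(e^{-\Delta})$. For a central path, apply the same argument to the subspace $\{\tau=t\theta\}$, which contains $V$. $\square$

From now on $\ell$ denotes either $\|w\|$ or $\theta$, and $R:=\ln\rho$. Suppose that $\Delta\to\infty$ and $\ell\asymp\|z\|$. A tangent vector $\xi=\sigma+o(1)$ then has $dz=z+o(\|z\|)$, so homogeneity gives

$$d\ln\ell\,(\xi)=1+o(1). \tag{9}$$

The same holds for any linear function that is $\asymp\|z\|$.

Fix a corner $v$, and let its sides have sign vectors $\sigma^1$ and $\sigma^2$. Let $\gamma_\rho$ be arcs of $\{\ell=\rho\}$ tending to an arc $\Gamma_v$ on which $\ell>0$. We assume that $\Gamma_v$ starts inside the first side, ends inside the second, and contains $v$ as its only corner.

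**Lemma 2.** *There is a smooth function $h$ on $\Sigma$ with the following properties as $\rho\to\infty$.*

*(a) The values of $h$ at the start and end of $\gamma_\rho$ are $-R+O(1)$ and $R+O(1)$. With $h^\pm:=\max\{\pm h,0\}$, we have on $\gamma_\rho$*

$$u=R\sigma^v+h^-(\sigma^1-\sigma^v)+h^+(\sigma^2-\sigma^v)+O(1). \tag{10}$$

*(b) Fix $\delta\in(0,1/2)$. Each value of $h$ with $\delta R\le|h|\le(1-\delta)R$ is taken exactly once on $\gamma_\rho$, and $h$ is increasing there. In this zone $(R,h)$ are coordinates, and*

$$\frac{\partial u}{\partial R}=\sigma^v+o(1),\qquad
\frac{\partial u}{\partial h}=\begin{cases}\sigma^v-\sigma^1+o(1),&h<0,\\ \sigma^2-\sigma^v+o(1),&h>0.\end{cases}$$

Proof: Choose $v^1$ and $v^2$ in the two open sides, beyond the ends of $\Gamma_v$. Their pairing is nonnegative. It is not zero, since $\mathbf R^4$ has no three-dimensional null subspace, so we scale it to be $1$. Let $v^*$ be the null vector orthogonal to $v^1$ and $v^2$ with $\langle v,v^*\rangle=1$.

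Denote the pairings of $\Pi(z)$ with $v^*,v,v^1,v^2$ by $r,q_0,q_1,q_2$. On $\Sigma$ the $q_j$ are positive, and

$$rq_0+q_1q_2=n,\qquad \|du\|^2=-dr\,dq_0-dq_1\,dq_2. \tag{11}$$

Put $h:=\ln q_1$. Since $v^1$ has a strictly complementary preimage,

$$q_1=\sum_i\lambda_i\exp(-\sigma^1_iu_i)\quad\text{with fixed }\lambda_i>0. \tag{12}$$

Similar expressions hold for $q_2$, and for $q_0$ with the sum taken over the support of $\sigma^v$.

(a) We have $r>0$ on $\Gamma_v$, so $r\asymp\|z\|\asymp\rho$ on $\gamma_\rho$. By (11), $q_0=O(1/\rho)$ and $q_1q_2<n$. The expression for $q_0$ and the bound $\|z\|=O(\rho)$ give $u_i=R\sigma_i^v+O(1)$ whenever $\sigma^v_i\neq0$.

Now let $\sigma_i^v=0$. On the polyhedral cone $C$, the function $q_0+q_1+q_2$ is nonnegative and vanishes only over the ray of $v$, where $x_i=s_i=0$. Checking the generators of $C$ gives $x_i+s_i=O(q_0+q_1+q_2)$. Since $x_is_i=1$ and $q_0\to0$, we have $\exp|u_i|=O(q_1+q_2)$ on $\gamma_\rho$.

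If $q_1\le q_2$, this bound and (12) give

$$1/q_1=O(\exp(\sigma_i^1u_i)),\qquad \exp(\sigma_i^1u_i)=O(q_2),\qquad q_2<n/q_1.$$

Hence $q_1q_2\asymp1$ and $u_i=-h\sigma_i^1+O(1)$. The case $q_2\le q_1$ is symmetric, and (10) follows. The end values follow because $q_2\asymp\rho$ at the start and $q_1\asymp\rho$ at the end.

(b) Let $j=1$ if $h<0$ and $j=2$ if $h>0$. By (10), both $\sigma^v$ and $\sigma^j$ have separation at least $\delta R-O(1)$ in the zone. By Lemma 1, the tangent plane has a basis $\sigma^v+o(1)$, $\sigma^j+o(1)$. By (9), both $d\ln\ell$ and $d\ln r$ equal $1+o(1)$ on each basis vector.

By (10), the terms of (12) with $\sigma_i^v\ne0$ are negligible in the zone. If $h>0$, so are the terms with $\sigma_i^1=\sigma_i^2$. Hence $dh$ is $o(1)$ on the first basis vector and $(-1)^j+o(1)$ on the second. This gives the stated derivatives.

It also shows that $d\ln\ell\wedge dh$ and $dr\wedge dq_1$ define the same orientation in the zone. The latter form never vanishes, by (11). So the derivative of $h$ along $\gamma_\rho$ has the same nonzero sign at all points of the zone. The end values in (a) force this sign to be positive and each value to occur once. $\square$

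## 5. Curvature and pivots

We use the standard fact that the members of a semialgebraic family of sets have a bounded number of connected components [3]. The orthogonal projector $P$ onto the tangent plane of $\Sigma$, in the coordinates $u$, is a semialgebraic function of $z$. So on level curves of $\ell$ and on central paths, each $x_i$ and each entry of $P$ has a uniformly bounded number of intervals of monotonicity. The same is true of the entries of the unit tangent. In particular, $\int\|dP\|$ and $\int|k_g|$ are uniformly bounded on these curves.

Also $\int_\Sigma|K|\,dA<\infty$. To see this, take a smooth semialgebraic orthonormal tangent frame $e^1,e^2$, for example by orthonormalizing $\partial u/\partial w_1$ and $\partial u/\partial w_2$. Then $K\,dA=\pm\sum_i de^1_i\wedge de^2_i$. Each map $(e^1_i,e^2_i):\Sigma\to[-1,1]^2$ has a bounded number of preimages at regular values, so the area formula gives the claim.

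Consider an arc of a level curve that bounds a region. Let $T$ be its unit tangent, $U$ its outward unit normal in $\Sigma$, and $k_g:=-U^T\nabla_TT$. Suppose that $\sigma$ has separation tending to infinity uniformly on the arc, and that $E:=P\sigma/\|P\sigma\|$ points outward. Write

$$E=T\sin\psi+U\cos\psi,\qquad |\psi|<\pi/2 .$$

Differentiating with respect to arc length gives $|\psi'+k_g|=\|\nabla_TE\|$. Since $\nabla_T(P\sigma)=P'(I-P)\sigma$, Lemma 1 and the bound on $\int\|dP\|$ yield

$$\int k_g=\psi_{\rm start}-\psi_{\rm end}+o(1). \tag{13}$$

**Lemma 3.** *For the arcs of Lemma 2, viewed as bounding $\{\ell\le\rho\}$,*

$$\int_{\gamma_\rho}k_g=\alpha_v+\psi_{\rm start}-\psi_{\rm end}+o(1),$$

*where $\psi_{\rm start}$ is defined by $\sigma^1$ and $\psi_{\rm end}$ by $\sigma^2$.*

Proof: Cut $\gamma_\rho$ at $h=-R/2$ and $h=R/2$. By Lemma 2 and (9), we may apply (13) to the three pieces with $\sigma^1$, $\sigma^v$ and $\sigma^2$, respectively. At the two cuts, $T$ tends to $(\sigma^v-\sigma^1)/\sqrt{d_v}$ and $(\sigma^2-\sigma^v)/\sqrt{d_v}$.

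So $\sin\psi$ tends to $-\sqrt{d_v/n}$ at the end of the first piece, to $0$ at both ends of the second, and to $\sqrt{d_v/n}$ at the start of the third. Adding the three formulas gives the result. $\square$

We can now prove the main result. Let $\Theta$ be the sum of the angles $\alpha_v$ over the corners interior to $\Gamma_S$.

**Theorem 1.** *For every pencil satisfying the assumptions of Section 2,*

$$\int_\Sigma K\,dA=2\pi-\sum_{\text{corners }v}2\arcsin\sqrt{d_v/n}.$$

*For the strip between any two nonproportional strictly feasible members,*

$$\int_SK\,dA+\int_{\partial S}k_g=-\Theta .$$

*All the integrals converge absolutely. If the two members are joined by a nondegenerate run with $N$ pivots, then $\Theta=4N\arcsin(1/\sqrt n)$.*

Proof: Cut the circle $\|w\|=\rho$ at fixed directions, one inside each side of $\Gamma$, and apply Lemma 3 to the resulting arcs. The terms $\psi$ cancel, so $\int k_g\to\sum_v\alpha_v$. The Gauss–Bonnet theorem for the disc $\|w\|\le\rho$ gives the first formula.

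For the second, consider the coordinate rectangle $S\cap\{1/\rho\le\theta\le\rho\}$. By Proposition 3 and Lemma 3, its edge $\theta=\rho$ has

$$\int k_g=\Theta+\psi_{\rm start}-\psi_{\rm end}+o(1).$$

If there is no corner, we use (13) directly. The separation then tends to infinity by (11) and (12) for an adjacent corner, since $r>0$ and $q_2\asymp\rho$.

By Lemma 1 and (9), the outward unit tangents of the two central paths at this edge are $E+o(1)$. The exterior angles at its ends are therefore $\pi/2-\psi_{\rm start}+o(1)$ and $\pi/2+\psi_{\rm end}+o(1)$. So the edge and its two angles contribute $\pi+\Theta+o(1)$.

On the edge $\theta=1/\rho$, let $\sigma^\infty$ be the sign vector of $z^\infty$. By (6), $\theta$ has the form (12) with $\sigma^\infty$ in place of $\sigma^1$. So $\sigma^\infty$ has separation at least $R-O(1)$, and $d\ln\theta=-1+o(1)$ on tangent vectors $\sigma^\infty+o(1)$. Thus $E$ points outward, and the same calculation gives $\pi+o(1)$.

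The Gauss–Bonnet theorem for the rectangle now gives the second formula as $\rho\to\infty$. The last assertion follows from Proposition 3. $\square$

For $n=2$, the surface is the whole $u$-plane. There are four corners of angle $\pi/2$, and the first formula gives zero, as it must. In contrast, the deformed cubes of Goldfarb [8] have exponentially long shadow paths. They therefore give strips with exponentially large negative total curvature and data of polynomial size.

## 6. Short-step methods

We first check that length on $\Sigma$ bounds a number of Newton steps.

**Proposition 4.** *Starting at its initial point, a curve of length $\Lambda$ on $\Sigma$ can be followed in $\lceil10\Lambda\rceil$ full Newton steps, each iterate having relative $\ell_2$-error at most $1/16$ from a point of the curve.*

Proof: Choose targets on the curve at most $1/10$ apart. For each target $(\bar x,\bar s)$, take one Newton step in $W$ for the equations $xs=e$ and $(\tau,\theta)=(\bar\tau,\bar\theta)$.

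Let $\eta:=x/\bar x-e$ and $\zeta:=s/\bar s-e$. The new errors satisfy

$$(e+\zeta)\eta^++(e+\eta)\zeta^+=\eta\zeta,\qquad(\eta^+)^T\zeta^+=0 .$$

If $\|(\eta,\zeta)\|\le1/4$, divide by $\sqrt{(e+\eta)(e+\zeta)}$ and use orthogonality to obtain

$$\|(\eta^+,\zeta^+)\|\le\tfrac43\sqrt{5/3}\,\|\eta\zeta\|\le1/16 .$$

The error relative to the next target is at most $\exp(0.1)/16+\sqrt2(\exp(0.1)-1)<1/4$. $\square$

Suppose that $LP_0$ has been solved to high accuracy and we wish to solve $LP_1$. Let $D(\mu)$ be the distance, within $S$, between the points representing their $\mu$-centers.

**Theorem 2.** *For any fixed strip $S$,*

$$\lim_{\mu\to0}\frac{D(\mu)}{\ln(1/\mu)}=\sqrt n\,\sin\frac{\min\{\Theta,\pi\}}2 .$$

Proof: Put $\bar R:=\frac12\ln(1/\mu)$. If there is no corner, then $u=\bar R\sigma+O(1)$ on the curve $\theta=\mu^{-1/2}$. The bound on intervals of monotonicity shows that this curve has bounded length, and we are done.

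Otherwise fix a large $\rho_0$. Cut $S\cap\{\theta\ge\rho_0\}$ along curves $t+\hat\kappa=\text{const}$ into pieces, one for each corner. To each piece associate the flat sector $|h|\le R$ with metric $(n-d_v)dR^2+d_v\,dh^2$. Its angle is $\alpha_v$. Gluing these sectors in order gives a flat sector of angle $\Theta$. The points at radius $\sqrt n\bar R$ on its two boundary rays are at distance

$$D_0:=2\sqrt n\,\bar R\sin(\min\{\Theta,\pi\}/2).$$

*Lower bound.* A route that meets the compact curve $\theta=\rho_0$ has length at least $2\sqrt n\bar R-O(1)$. Any other route crosses each piece, and meets $h=0$ while doing so. By (10), it visits in order points $u=R_j\sigma_j+O(1)$ with $R_j\ge0$. Here $\sigma_j$ runs alternately through the sign vectors of the sides and corners, and the first and last $R_j$ equal $\bar R$.

Consecutive vectors $\sigma_j$ make the angle $\alpha_v/2$. So the sum of the Euclidean distances between these points is, up to $O(1)$, the length of a route in the flat sector. Hence $D(\mu)\ge D_0-O(1)$.

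*Upper bound.* If $\Theta\ge\pi$, retreat along the first central path to $\theta=1$, cross the strip, and descend the second path. By (7), this costs $2\sqrt n\bar R+O(1)$.

If $\Theta<\pi$, take the chord in the flat sector. On it $R\asymp\bar R$, and it meets the radial lines at angles bounded away from zero. By Lemma 2(b), its parts in the zones $\delta R\le|h|\le(1-\delta)R$ lift to $S$ with lengths multiplied by $1+o(1)$.

The finitely many remaining parts have length $O(\delta\bar R)$. Bridge each by moving along the boundary of a zone to the required value of $R$, and then along the level curve of $\theta$. By (10), $u$ oscillates by $O(\delta\bar R)$ on that level arc. So the bound on intervals of monotonicity gives the bridge length $O(\delta\bar R)$. Now let $\mu\to0$ and then $\delta\to0$. $\square$

For a nondegenerate run, the limit is

$$\sqrt n\,\sin\big(\min\{2N\arcsin(1/\sqrt n),\ \pi/2\}\big).$$

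It is close to $2N$ when $N$ is small compared with $\sqrt n$. Retreating to a fixed center and starting afresh is asymptotically optimal exactly when $N\ge\pi/(4\arcsin(1/\sqrt n))$.

This statement concerns short steps within $S$, and the rate of convergence depends on the data. It gives no lower bound for long-step methods.

## 7. Extensions

Replace the orthant by a regular closed convex cone with a smooth, logarithmically homogeneous self-concordant barrier $f$ of parameter $\vartheta$. Consider problems with data $(b+tb',c+tc')$, $0\le t\le1$, whose primal and dual are strictly feasible.

Normalize their centers by $s=-f'(x)$ and use the metric $f''(x)[dx,dx]=-dx^Tds$. Since $x^Ts=\vartheta$, the derivation of (7) is unchanged. It holds with $\vartheta$ in place of $n$ and with $\hat\kappa:=(b')^Ty-(c')^Tx$, evaluated at the $\mu$-center.

**Theorem 3.** *Suppose that $\hat\kappa(t,\mu)$ extends to a $C^2$ function on $[0,1]^2$ with $\hat\kappa_t(t,0)>0$ for all $t$. Then, as $\varepsilon\to0$,*

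$$-\frac{\sqrt\vartheta}4\int_{S\cap\{\varepsilon\le\mu\le1\}}K\,dA=\frac1{4\sqrt\varepsilon}\int_0^1\sqrt{\hat\kappa_t(t,0)}\,dt+O(1).$$

Proof: Put $R:=-\frac12\ln\mu$, $F:=-\hat\kappa_\mu$, $G:=\hat\kappa_t/\mu$ and $J:=\sqrt{\vartheta G-F^2}$. The metric is $\vartheta\,dR^2+2F\,dR\,dt+G\,dt^2$, and it has the orthonormal coframe

$$\omega_1=\sqrt\vartheta\,dR+F\,dt/\sqrt\vartheta,\qquad\omega_2=J\,dt/\sqrt\vartheta .$$

Since $G_R=2G+2F_t$, the form $\omega:=(dF+G\,dt)/J$ satisfies $d\omega_1=\omega\wedge\omega_2$ and $d\omega_2=\omega_1\wedge\omega$. Hence $K\,dA=-d\omega$.

Apply Stokes' theorem. On the edges $t=0$ and $t=1$ we have $F_R=O(\mu)$, so these edges contribute $O(1)$, as does the edge $\mu=1$. On the edge $\mu=\varepsilon$,

$$\omega=\Big(\sqrt{\hat\kappa_t(t,0)/(\vartheta\varepsilon)}+O(\sqrt\varepsilon)\Big)dt,$$

which gives the formula. $\square$

If only the objective varies, then $\hat\kappa_t(t,0)=|\phi''(t)|$, where $\phi$ is the optimal value function. On a short interval of length $\delta$, the best linear approximation to $\phi$ has error asymptotic to $|\phi''|\delta^2/16$. The leading term in Theorem 3 is therefore the classical asymptotic number of linear pieces needed to approximate $\phi$ within $\varepsilon$. Each such piece accounts for curvature $-4/\sqrt\vartheta$, which parallels the value $-4\arcsin(1/\sqrt n)$ per pivot in Theorem 1.
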